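\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\Rw}{R_{\mathrm w}}
\newcommand{\asafe}{a_{\mathrm{safe}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

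\title{Safe Quantum Convex Bandits with Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of safe quantum bandits in the bomb model of Zhang, Wu and Lin. In this model actions are queried in superposition, each query is charged its average gap, and the run ends if a query is found to be unsafe. With $d$-dimensional actions, unknown linear constraints, horizon $T$ and explosion probability $\varepsilon\le1/4$, the minimax regret is $\min\{T,d^2/\varepsilon\}$ up to logarithmic factors. The previous upper bound was $\tO(d^4/\varepsilon)$ and required linear rewards, and no lower bound was known. Our upper bound holds for every concave reward, while our lower bound holds for a known linear reward. Without constraints, the same algorithm solves quantum stochastic convex bandits with regret $\tO(d^2)$ and finds a $\gamma$-optimal point with $\tO(d^2/\gamma)$ noisy evaluation queries. Both bounds improve on the $d^5$ dependence of Li and Zhang.
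\end{abstract}

\section{Introduction}\label{sec:intro}

A learner that tunes a physical system must find good settings without trying a destructive one. Two things make this hard. The only sign that a limit has been crossed may be the failure itself. Also, the reward is seldom linear: raising the power of a control pulse, for instance, helps at first and then gives diminishing returns. A classical learner cannot overcome the first difficulty, because it cannot tell a small safe region from a large one before stepping outside. A quantum learner can, as the Elitzur--Vaidman bomb test shows~\cite{EV93}.

Zhang, Wu and Lin~\cite{ZWL26} built a bandit model on this observation. There is a known convex action set $\cA\subseteq\RR^d$, an unknown convex safe set $\cS\subseteq\cA$, and an unknown mean reward $\mu:\cA\to[0,1]$. The learner is given a point $\asafe$ and radii with $\BB(\asafe,r)\subseteq\cS\subseteq\BB(\asafe,R)$. A query takes a superposition of actions, attaches a coherent reward sample, and measures whether the action is unsafe. If it is, the run ends in an \emph{explosion}. The total explosion probability must be at most $\varepsilon$. Writing $\pi_t$ for the distribution of the action in query $t$ and $\mu^\star=\sup_{\cS}\mu$, the \emph{query-weighted regret} is
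\begin{equation}\label{eq:regret}
 \Rw(T)=\sum_{t=1}^T L(\pi_t),\qquad
 L(\pi)=\int_{\cS}\bigl(\mu^\star-\mu(a)\bigr)\,\pi(da)+\pi(\cA\setminus\cS).
\end{equation}
For linear rewards they obtained regret $\tO(d^4/\varepsilon)$. They asked whether this can be improved, and what lower bounds hold.

Less is known for concave rewards, even without a bomb. Li and Zhang~\cite{LZ22} obtained regret $\tO(d^5)$ in an easier accounting, in which the learner pays only for an announced guess and may query anywhere. They asked for a better dependence on $d$. These two lines of work lead to one question:
\begin{center}
\emph{What is the optimal regret of a safe quantum learner, and does it survive beyond linear rewards?}
\end{center}

\subsection{Main results}

We give an algorithm for arbitrary concave rewards and a lower bound that matches it up to logarithms. Let $m$ be the number of unknown linear constraints that cut $\cS$ out of $\cA$, with $m=\infty$ for a general convex safe set.

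\paragraph{Concave rewards with a safe-action bomb: QCAT.}
Our algorithm, QCAT (Quantum Cut-And-Tilt), is a cutting-plane method that explores with Gaussian superpositions and learns their shape as it goes.

\begin{theorem}[QCAT; informal version of Theorem~\ref{thm:upper}]\label{thm:upper-informal}
For every concave mean reward, QCAT explodes with probability at most $\varepsilon$ and, with probability at least $1-\delta$, satisfies
\[
 \Rw(T)\le\tO\Bigl(\frac{d^2}{\varepsilon}+d^2\sqrt{\min\{\log m,\,d\}}\Bigr).
\]
\end{theorem}

Up to a factor $\sqrt{\log m}$ this is $\tO(d^2/\varepsilon)$. For an arbitrary convex safe set it is $\tO(d^2/\varepsilon)$ once $\varepsilon\le d^{-1/2}$, and it never exceeds $\tO(d^2/\varepsilon+d^{5/2})$.

\paragraph{A matching lower bound.}
The first term cannot be improved, even if there is no reward to learn.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower-informal}
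There is a family of instances with a known linear reward, $m\le2d$ and $R/r=O(d^{5/2})$ with the following property. Every learner with explosion probability at most $\varepsilon\le1/4$ has regret $\Omega(\min\{T,d^2/\varepsilon\})$ on some instance, with probability at least $2/3$.
\end{theorem}

Thus, once $m$ and $R/r$ may be as large as in Theorem~\ref{thm:lower-informal}, the minimax regret is $\min\{T,d^2/\varepsilon\}$ up to logarithmic factors. The rate is the same for a known linear reward, an unknown linear reward and an unknown concave reward.

\paragraph{Convex bandits without constraints.}
When $\cS=\cA$, the term in $\varepsilon$ disappears.

\begin{theorem}[Informal version of Corollary~\ref{cor:free}]\label{thm:free-informal}
Quantum stochastic convex bandits admit regret $\tO(d^2)$, both in the sense of~\eqref{eq:regret} and in the sense of~\cite{LZ22}. A $\gamma$-optimal action can be found with $\tO(d^2/\gamma)$ queries.
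\end{theorem}

\section{Related work}\label{sec:related}

\paragraph{Quantum bandits.}
Wan et al.~\cite{WZL23} showed that coherent reward oracles give polylogarithmic regret for multi-armed and linear bandits when actions are chosen classically. Liu, Li and Lui~\cite{LLL26a,LLL26b} proved lower bounds in that model, and~\cite{ZWL26} added noisy linear constraints to it. The two results closest to ours use superposed actions and appear in Table~\ref{tab:compare}.

\begin{table}[t]
\centering
\caption{Bandits with superposed actions. Logarithmic factors, including those in $m$, are omitted.}
\label{tab:compare}
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Reward & Safe set & Regret charged to & Regret\\
\midrule
Li and Zhang~\cite{LZ22} & concave & known & a guess & $d^5$\\
Theorem~\ref{thm:free-informal} & concave & known & a guess or the query & $d^2$\\
BCO-QLinTS~\cite{ZWL26} & linear & bomb & the query & $d^4/\varepsilon$\\
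Theorem~\ref{thm:upper-informal} & concave & bomb & the query & $d^2/\varepsilon$\\
Theorem~\ref{thm:lower-informal} (lower bound) & known, linear & bomb & the query & $d^2/\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Classical convex bandits.}
Online Newton methods reach regret $\tO(d^{3/2}\sqrt T)$ on suitable domains~\cite{LG23,FHLM24}, and convex bandits are provably harder than linear ones~\cite{RH26}. From~\cite{LG23} we take the idea of exploring with a Gaussian whose precision accumulates smoothed Hessians. Our density update combines the center-of-gravity method~\cite{Lev65} with exponential weights on a shrinking region, as in~\cite{BEL21}. The new ingredients are a rule for choosing between these two updates, which ends a phase in $\tO(d)$ steps, and a way to learn the Hessians by revisiting past Gaussians in superposition.

\paragraph{Quantum convex optimization.}
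Gradient estimation by a Fourier transform is due to Jordan~\cite{Jor05}, and its use with probability oracles to Gily\'en, Arunachalam and Wiebe~\cite{GAW19}. It turns membership into separation at polylogarithmic cost~\cite{AGGW20,CCLW20}, building on~\cite{LSV18}; our safety step is a version of that reduction. Quantum cutting-plane methods with stochastic \emph{gradient} oracles appear in~\cite{SZ23,MOSZ25}. As in~\cite{MOSZ25}, we exploit that isotropic error matters only along the direction to the optimum. Methods based on quantum dynamics tolerate noisy values but depend polynomially on the radius and the Lipschitz constant~\cite{CHW25}. Our extraction of a single Hermite component follows Pisier's argument for $K$-convexity~\cite{Pis89}.

\paragraph{Query lower bounds.}
Lin and Lin~\cite{LL16} proved that a function of quantum query complexity $Q$ has bomb query complexity $\Theta(Q^2/\varepsilon)$. Augustino et al.~\cite{ACF26} and Childs~\cite{Chi26} proved that quantum convex optimization needs $\widetilde\Omega(d)$ queries. Our lower bound combines the progress argument of~\cite{LL16} with the random orthogonal matrices and the reflection argument of~\cite{ACF26}. We use polytopes with a constant reward gap in place of their ellipsoids.

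\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_M^2=v^\top Mv$, and $\BB(x,r)$ for a closed ball. The symbol $\tO$ hides a polynomial in $\log(2dTR/(r\varepsilon\delta))$. We count oracle queries and do not restrict the computation between them.

\subsection{Quantum primitives}

\begin{lemma}[\cite{BHMT02,LC17,GSLW19}]\label{lem:qsp}
Let $\mathcal G$ be a unitary, and let $\psi$ be a unit vector in the span of its eigenvectors with eigenvalues $e^{\pm i\theta}$. Let $\alpha\in(0,1/2]$ and $t>0$.
\begin{enumerate}[label=(\alph*),nosep]
\item With $O(1/\alpha)$ controlled calls to $\mathcal G$ on $\psi$, one can estimate $\cos\theta$ within $\alpha$ with probability at least $3/4$.
\item With $O(t+\log(1/\alpha))$ controlled calls to $\mathcal G^{\pm1}$, one can map $\ket0\psi$ to within $\alpha$ of $e^{it\cos\theta}\ket0\psi$.
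\end{enumerate}
All other gates act on ancillas only and do not depend on $\mathcal G$.
\end{lemma}

Let $\psi_0(z)=(2\pi)^{-d/4}e^{-\|z\|^2/4}$. Measuring $e^{i\ip vz/(2\sigma)}\psi_0(z)$ in the Fourier basis and multiplying the outcome by $2\sigma$ gives a sample of $\cN(v,\sigma^2I)$. We call this the \emph{Fourier read-out}.

\begin{lemma}[Zeno gadget; {\cite{LL16}, \cite[Appendix~C.2]{ZWL26}}]\label{lem:zeno}
For every integer $B\ge2$ there is a circuit with $4B$ calls to the bomb oracle that acts as follows when it does not explode. It maps $\ket x\ket b$ to $\ket x\ket{b\oplus\one\{x\notin\cS\}}$, and multiplies this vector by $q=\cos^{2B}(\pi/(2B))$ if $x\in\cA\setminus\cS$. Here $q^2\ge1-\pi^2/(2B)$.
\end{lemma}

\subsection{Probabilistic tools}

\begin{lemma}[{\cite[Section~5]{LV07}}]\label{lem:logconcave}
Let $y$ be a log-concave real random variable with mean $0$ and standard deviation $s>0$. Then $\Pr[y\ge0]\ge1/e$, its density is at most $1/s$, and $\Pr[|y|>ts]\le e^{1-t}$ for all $t\ge0$.
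\end{lemma}

We use two consequences. If $s\ge30$, then $\Pr[y>3]\ge1/e-1/10>1/4$. If $s<30$, then $\EE e^{-\eta y}\le1+O(\eta^2)$ for small $\eta$, so we may fix an absolute constant $\eta\in(0,1)$ with $\EE e^{-\eta y}\le e^{\eta/80}$.

\begin{lemma}[\cite{KL17}]\label{lem:cov}
Let $\widehat\Gamma$ be the empirical second-moment matrix of $n$ independent samples of $\cN(0,\Gamma)$. Let $t\ge1$ and $\alpha=(\tr\Gamma+t\|\Gamma\|)/n$. With probability at least $1-e^{-t}$, we have $\|\widehat\Gamma-\Gamma\|=O(\sqrt{\alpha\|\Gamma\|}+\alpha)$.
\end{lemma}

\section{Technical overview}\label{sec:overview}

This section explains the ideas. The proofs are in the appendix.

\subsection{QCAT}

\paragraph{The two quantities to control.}
QCAT minimizes the convex loss $1-\mu$ in phases, each of which halves the gap of an anchor point $u$. A step explores with a Gaussian $\cN(c,M^{-1})$, whose average gap is some $\Delta$. With $t$ queries we obtain the smoothed gradient with error about $1/t$ per coordinate, in the units of that Gaussian. If the optimum is within $M$-distance $D$ of $c$, then $t\approx D/\Delta$ queries make the error harmless, at regret about $D$.

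A phase of $N$ steps therefore costs about $ND$. It also needs $\tO(N)$ membership tests, which cost $\tO(N^2/\varepsilon)$ bomb queries. So we need both $N$ and $D$ to be $\tO(d)$. A cutting-plane method that explores in an inscribed ball has $N\approx d$ but $D\approx d^{3/2}$. An online Newton method has $D\approx d$ but takes many more steps.

\paragraph{Step 1: derivatives from noisy rewards.}
Signal processing writes a weighted mean reward into the phase of a Gaussian state. With suitable signed weights this phase is linear up to a tiny error, even when the loss is not smooth. The Fourier read-out then returns the smoothed gradient, or a Hessian--vector product. Each query has action distribution at most three times the Gaussian, which bounds both its regret and its risk.

\paragraph{Step 2: cut or tilt.}
The center $c$ is the mean of a log-concave density $p$. The gradient divided by $\Delta$ defines an affine function $y$ with $y(c)=0$ and $y\le3$ at the optimum. If $y$ has large variance under $p$, we \emph{cut} away $\{y>3\}$ and remove a quarter of the mass. Otherwise we \emph{tilt} $p$ by $e^{-\eta y}$, which barely changes its normalization, and add the normalized Hessian $K$ to $M$. Each step either raises $\log p$ at the optimum or contributes a constant amount of curvature. Either can happen only $\tO(d)$ times, so $N=\tO(d)$.

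\paragraph{Step 3: tilts pay for curvature.}
Adding $K$ moves the optimum $x$ farther away in the metric. By convexity, $\|x-c\|_K^2\lesssim D\,(3-y(x))$. A large value of $-y(x)$ is exactly what the tilt rewards, and a normalized density can gain only $\tO(d)$ in logarithm near $x$. Summing over the tilts gives $D^2\lesssim Dd$.

\paragraph{Step 4: learning the curvature.}
A step cannot afford to learn its own Hessian. We instead sketch the sum of the Hessians of each dyadic block of $k$ past steps, by querying a mixture of their Gaussians. This sum has trace at most $k$ relative to $M$, and norm at most $2$ because both halves are already accounted for. Hence $\tO(k)$ noisy Hessian--vector products suffice.

\paragraph{Step 5: safety.}
Before querying rewards, we test a few points of a wider Gaussian for membership. If they are safe, the narrow Gaussian is safe up to a tiny mass. If one is unsafe, we learn a violated constraint and pass it to the same cut-or-tilt rule. A Gaussian point lies at most about $\sqrt{2\ln m}$ deviations along any of $m$ fixed normals, which is the source of the factor $\sqrt{\log m}$.

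\subsection{The lower bound}

The safe set is a thin polytope around the kernel of $I+U$, for a random orthogonal matrix $U$. If $\det U=-1$, it contains a long needle that usually reaches an action of high reward. If $\det U=1$, it usually contains no such action. So a good action reveals the determinant, which is uncorrelated with the restriction of $U$ to any proper subspace. We define an operator that counts the dimensions of $U$ on which the learner's state depends. A query that explodes with probability $\varepsilon_t$ raises its mean by at most $4\sqrt{\varepsilon_t}$. Reaching $\Omega(d)$ therefore takes $\Omega(d^2/\varepsilon)$ queries.

\section{Discussion and open questions}\label{sec:discussion}

Our bounds answer two questions of~\cite{ZWL26} about the bomb model: the optimization overhead can be lowered to $d^2/\varepsilon$, and no further. They also show that learning a concave reward adds only logarithmic factors to this cost under linear constraints.

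Three gaps remain. For general convex safe sets and constant $\varepsilon$, the regret lies between $d^2$ and $d^{5/2}$. Without constraints, we do not know whether the exponent $2$ in Theorem~\ref{thm:free-informal} is optimal. Finally, we have not optimized the logarithms, including the power of $\log T$, and we make no claim about running time. The questions of~\cite{ZWL26} about classically chosen actions concern a different model and are not addressed here.

\newpage
\appendix
\section*{Appendix}
\paragraph{Roadmap.}
Appendix~\ref{app:model} states the model and our conventions. Appendix~\ref{app:upper} specifies QCAT and proves Theorems~\ref{thm:upper-informal} and~\ref{thm:free-informal}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower-informal} and does not use Appendix~\ref{app:upper}.

\section{The bomb model with concave rewards}\label{app:model}

\subsection{Oracle and regret}

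\begin{assumption}\label{ass:main}
The set $\cA$ is known, compact and convex. The set $\cS\subseteq\cA$ is closed and convex, and $\BB(\asafe,r)\subseteq\cS\subseteq\BB(\asafe,R)$ with $\asafe,r,R$ known. The learner knows $m\in\{1,2,\dots\}\cup\{\infty\}$; if $m$ is finite, $\cS$ is the intersection of $\cA$ with at most $m$ halfspaces. Rewards lie in $[0,1]$, and their mean $\mu$ is concave on $\cS$.
\end{assumption}

\begin{definition}[Bomb oracle~\cite{ZWL26}]
For each $a\in\cA$, an unknown unitary $W_a$ maps $\ket0$ to a state whose value register, if measured, gives a reward with mean $\mu(a)$. A query applies $\sum_a|a\rangle\langle a|\otimes W_a$ or its inverse, and measures the projector onto the actions outside $\cS$. The outcome ``unsafe'' is an explosion and ends the run.
\end{definition}

In~\eqref{eq:regret}, $\pi_t$ is the marginal of the action register before query $t$, conditioned on the earlier measurement outcomes. The sum includes an exploding query and stops after it. We call $L(\pi_t)\le1$ the \emph{loss} of the query.

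As in~\cite{ZWL26}, actions are stored on a grid of any mesh the learner chooses. We write real registers as continuous. An implementation truncates and rounds them, and uses the discrete Fourier transform. The functions $F$ and $\varphi$ below have known Lipschitz constants, so the resulting errors can be made arbitrarily small, uniformly over instances. No query count depends on the mesh.

\subsection{Normalization for the upper bound}

Let $T\ge2$ and translate so that $\asafe=0$. Put $\cS_0=(1-1/T)\cS$ and $\cA_0=(1-1/T)\cA$. After rescaling, and writing $R$ for the ratio $R/r$, we have $\BB(0,1)\subseteq\cS_0\subseteq\BB(0,R)$. Membership in $\cS_0$ is membership in $\cS$ after a known dilation.

Let $f=1-\mu$ on $\cA$. A reward query at a point outside $\cA$ is redirected to $0$, so we set $f=f(0)$ there. Every point of $\cS_0$ has a ball of radius $1/T$ around it in $\cS$, so the convex function $f$ is $T$-Lipschitz on $\cS_0$. Define
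\[
 F(x)=\min_{x'\in\cS_0}\{f(x')+T\|x-x'\|\}.
\]
This function is convex and $T$-Lipschitz on $\RR^d$, and equals $f$ on $\cS_0$. It attains its minimum $F^\star$ at some $x^\star\in\cS_0$. By convexity $F^\star\le1-\mu^\star+1/T$, so an action $x\in\cS_0$ has gap at most $F(x)-F^\star+1/T$.

Let $P=2dTR/(\varepsilon\delta)$ and $\ell=\lceil C_0\ln P\rceil$. A quantity is \emph{polynomial} if it is at most $(P\ell)^C$, and \emph{negligible} if it is at most $(P\ell)^Ce^{-\ell/C}$, for an absolute constant $C$ that does not depend on $C_0$. We choose the absolute constant $C_0$ last. It is large enough that the logarithm of each polynomial quantity below is at most $\ell/2$, and that each negligible quantity is smaller than the inverse polynomials with which it is compared.

\section{Algorithm and proofs for the upper bound}\label{app:upper}

\subsection{Algorithm and main guarantee}

The parameters are the constant $\eta$ fixed after Lemma~\ref{lem:logconcave} and
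\[
 \omega=\min\{\sqrt{2\ln m},\sqrt d\},\qquad
 \Lambda=2\ell(\omega+\ell),\qquad N=400\,d\ell^2,\qquad D=600\,\ell\Lambda N .
\]
QCAT starts from $u=0$. For $\gamma=1,\frac12,\frac14,\dots$, as long as $\gamma\ge1/T$, it replaces $u$ by the output of Algorithm~\ref{alg:qcat}. It then plays $u$ in all remaining rounds. The run stops after $T$ queries, wherever it is.

Each step produces an affine function $y_i$ with $y_i(c_i)=0$ and a matrix $K_i\succeq0$. Section~\ref{sec:steps} specifies the three kinds of step, and Section~\ref{sec:metric} specifies the update of $M$.

\begin{algorithm}[ht]
\caption{One phase of QCAT, with accuracy $\gamma$ and anchor $u$}\label{alg:qcat}
\begin{algorithmic}[1]
\State Let $p_1$ be the uniform density on $\BB(0,R)$, and let $M=I/R^2$.
\For{$i=1,\dots,N$}
\State Let $c_i$ be the mean of $p_i$, let $M_i=M$, and let $Y\sim\cN(c_i,\ell^2M_i^{-1})$.
\If{$\Pr[Y\notin\cA_0]\ge1/10$} take a \emph{domain step}.
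\Else\ draw $\ell$ copies of $Y$ and test their membership in $\cS_0$.
\State Take a \emph{safety step} if one lies in $\cA_0\setminus\cS_0$, and a \emph{reward step} otherwise.
\EndIf
\If{$y_i$ has standard deviation at least $30$ under $p_i$} \emph{cut}: $\tilde p_i\propto p_i\one\{y_i\le3\}$.
\Else\ \emph{tilt}: $\tilde p_i\propto p_ie^{-\eta y_i}$, and update $M$ with $K_i$.
\EndIf
\State Let $p_{i+1}$ be $\tilde p_i$ conditioned on $\{x:\|x-u\|_M\le D\}$.
\State Leave the loop if that set has mass zero or $\tr M>d(16D/\gamma)^2$.
\EndFor
\State Return the center of the reward step with the smallest score $\Delta_i$, or $u$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Safety and regret]\label{thm:upper}
Under Assumption~\ref{ass:main}, let $T\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. QCAT explodes with probability at most $\varepsilon$. With probability at least $1-\delta$, its regret up to termination satisfies
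\[
 \Rw(T)\le\ell^{O(1)}\,d^2\Bigl(\frac1\varepsilon+\omega\Bigr).
\]
\end{theorem}

\subsection{Proof overview}

We first analyze an \emph{ideal run}. It has an exact coherent membership oracle, no explosions and no horizon, and we charge the loss $L$ for its reward queries only. Section~\ref{sec:real} passes to the real run.

Each lemma below about a step or a block holds with all but negligible probability, conditioned on any past in which the earlier ones held. There are polynomially many such claims, so all of them hold except with negligible probability. We call this the \emph{good event}. In every step, $p_i$ is log-concave, $\|c_i\|\le R$, $\|c_i-u\|_{M_i}\le D$, and $\|M_i\|$ and $\|M_i^{-1}\|$ are polynomial.

Fix a phase whose anchor satisfies $u\in\cS_0$ and $F(u)\le F^\star+\gamma$. Define
\[
 \cX=\bigl\{(1-\tfrac\gamma8)x^\star+\tfrac\gamma8e:\ e\in\{0,e_1,\dots,e_d\}\bigr\},\qquad\cX^+=\cX\cup\{u\}.
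\]
These points lie in $\cS_0$, and $F\le F^\star+\gamma/8$ on $\cX$. Let $\kappa_i=\tr(M_i^{-1}K_i)$. We show that a step has the following properties whenever $\|x-c_i\|_{M_i}\le2D$ for all $x\in\cX^+$.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} For $x\in\cX^+$: $\ y_i(x)\le3$ and $\|x-c_i\|_{K_i}^2\le\Lambda\|x-c_i\|_{M_i}\,(3-y_i(x))$.
\item\label{P2} $\kappa_i\le1$, and $y_i(x)\le2\kappa_i-\frac1{40}$ for $x\in\cX$.
\end{enumerate}
The one exception is a reward step whose center is already nearly optimal. Proposition~\ref{prop:phase} shows that $N$ steps with these properties are impossible, so the exception must occur.

\subsection{Detailed proofs}

\subsubsection{Gaussian smoothing}

For a convex $\lambda$-Lipschitz function $G$ and $X\sim\cN(c,\Sigma)$, let $\bar G$, $g$ and $H\succeq0$ be the value, gradient and Hessian of $c\mapsto\EE G(X)$. Let $\tau=\tr(\Sigma H)$. Gaussian integration by parts gives
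\begin{equation}\label{eq:tau}
 \tau=\EE\ip{\nabla G(X)}{X-c}=\EE\bigl[(\|X-c\|_{\Sigma^{-1}}^2-d)\,G(X)\bigr].
\end{equation}

\begin{lemma}[Slope and curvature]\label{lem:smooth}
For every $x$, with $v=x-c$,
\begin{align}
 \ip gv&\le G(x)-\bar G+\tau,\label{eq:slope}\\
 \|v\|_H^2&\le\ell\,\|v\|_{\Sigma^{-1}}\bigl(G(x)-\bar G+2\tau-\ip gv+\lambda\|v\|e^{-\ell^2/2}\bigr).\label{eq:curv}
\end{align}
\end{lemma}

\begin{proof}
By convexity, $B_x=G(x)-G(X)-\ip{\nabla G(X)}{x-X}$ is nonnegative. Its mean is $G(x)-\bar G+\tau-\ip gv$, which proves~\eqref{eq:slope}. Jensen's inequality gives $\EE B_c\le\tau$.

Let $s=\|v\|_{\Sigma^{-1}}$ and $\zeta=v^\top\Sigma^{-1}(X-c)\sim\cN(0,s^2)$. Then $\|v\|_H^2=\EE[\ip{\nabla G(X)}v\,\zeta]$. The event $|\zeta|>\ell s$ contributes at most $\lambda\|v\|se^{-\ell^2/2}$. The variable $\zeta'=\zeta\one\{|\zeta|\le\ell s\}$ has mean zero, and $\ip{\nabla G(X)}v$ differs from $B_c-B_x$ by a constant. So the rest equals $\EE[(B_c-B_x)\zeta']\le\ell s(\EE B_c+\EE B_x)$.
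\end{proof}

\subsubsection{Reward probes}

A \emph{probe} consists of independent variables $z,w\sim\cN(0,I_d)$, an independent seed $\zeta$ of known law, a point $X=X(z,w,\zeta)$, and a weight $s(\zeta)\in[-1,1]$. Its \emph{response} is $h(z,w)=\EE_\zeta[s\,f(X)]$.

\begin{lemma}[Reading a probe]\label{lem:probe}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For $\alpha\le1$, one can estimate $\EE[s f(X)]$ within $\alpha$, with failure probability $e^{-\ell}$, using $O(\ell/\alpha)$ queries.
\item Let $W,\sigma>0$, and suppose $\|Wh(z,w)-\ip{v(w)}z\|_{L^2}\le\beta$. With $O(W/\sigma+\ell)$ queries one can sample a vector whose law is within total variation $\beta/\sigma+e^{-\ell}$ of that of $v(w)+\sigma\xi$, where $\xi\sim\cN(0,I_d)$ is independent of $w$.
\end{enumerate}
In both cases the action marginal of every query, before redirection, is at most three times the law of $X$.
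\end{lemma}

\begin{proof}
Fix $(z,w)$. Let $V$ prepare $\zeta$ in superposition, compute $X$, make one reward query, and rotate a fresh qubit so that it is $0$ with probability $\frac12+\frac14s\cdot(1-\text{reward})$. Split $V\ket0=\sqrt{q_0}\,\phi_0+\sqrt{q_1}\,\phi_1$ according to this qubit, with $\phi_0,\phi_1$ unit vectors. Then $q_0-q_1=h/2$. Every rotation probability lies in $[\frac14,\frac34]$, so the action marginals of $\phi_0$ and $\phi_1$ are at most three times the law of $X$. The two vectors differ in the fresh qubit, so the same holds for every state supported on their span.

Let $\mathcal G=V(2|0\rangle\langle0|-I)V^\dagger\mathsf Z$, where $\mathsf Z$ is the Pauli operator on the fresh qubit. On the span, $\mathcal G$ is a rotation by an angle $\theta$ with $\cos\theta=h/2$. To control $\mathcal G^{\pm1}$, we control only the two reflections. In the circuits of Lemma~\ref{lem:qsp}, the state before each $V^\dagger$ and after each $V$ is then supported on the span. The query and the rotation do not change the action marginal, so the last claim follows.

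For (a), put $z$ and $w$ into the seed and take the median of $O(\ell)$ runs of Lemma~\ref{lem:qsp}(a). For (b), prepare $\psi_0(z)\psi_0(w)$ and use these registers only as controls. Apply $V$, then Lemma~\ref{lem:qsp}(b) with $t=W/\sigma$, then $V^\dagger$. Up to error $e^{-\ell}$ this applies the phase $e^{iWh/(2\sigma)}$. Replacing $Wh$ by $\ip{v(w)}z$ moves the state by at most $\beta/(2\sigma)$. Finish with the Fourier read-out of $z$.
\end{proof}

By Bernstein's inequality, $|q'(0)|\le2\ell\max_{[-1/2,1/2]}|q|$ for polynomials $q$ of degree at most $\ell$. By Hahn--Banach, there is a signed measure $\nu$ on $[-\frac12,\frac12]$ with total variation $\|\nu\|\le2\ell$ and $\int q\,d\nu=q'(0)$ for all such $q$.

For a symmetric matrix $A$ with $A^2\preceq\Sigma$, and for $a^2+b^2\le1$, let
\begin{equation}\label{eq:Xab}
 X_{a,b}=c+A(az+bw)+\bigl(\Sigma-(a^2+b^2)A^2\bigr)^{1/2}\xi,\qquad
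 h_{a,b}(z,w)=\EE_\xi F(X_{a,b}),
\end{equation}
where $\xi\sim\cN(0,I_d)$. For all such $a,b$ the law of $X_{a,b}$ is $\cN(c,\Sigma)$.

\begin{lemma}[Extracting derivatives]\label{lem:hermite}
Let $g,H$ be the smoothed gradient and Hessian of $F$ for $\cN(c,\Sigma)$. The functions
\[
 \int h_{a,0}\,d\nu(a)-\ip{Ag}z\qquad\text{and}\qquad\iint h_{a,b}\,d\nu(a)\,d\nu(b)-\ip{AHAw}z
\]
have $L^2$ norm at most $4\ell^22^{-\ell/2}\|F\|_{L^2(\cN(c,\Sigma))}$.
\end{lemma}

\begin{proof}
Expand $h_{1/\sqrt2,1/\sqrt2}=\sum_{j,k}h^{jk}$, where $h^{jk}$ has Hermite degree $j$ in $z$ and $k$ in $w$. The terms are orthogonal, and their squared norms sum to at most $\|F\|_{L^2}^2$. Integration by parts gives $h^{10}=\ip{Ag}z/\sqrt2$ and $h^{11}=\ip{AHAw}z/2$.

The function $h_{a,b}$ is obtained by applying the Ornstein--Uhlenbeck operators with correlations $\sqrt2a$ and $\sqrt2b$ in the two variables. Hence $h_{a,b}=\sum_{j,k}(\sqrt2a)^j(\sqrt2b)^kh^{jk}$. The moment $\int(\sqrt2a)^jd\nu$ equals $\sqrt2$ for $j=1$ and $0$ for all other $j\le\ell$. For every $j$ its absolute value is at most $2\ell\,2^{-j/2}$. Both bounds follow by orthogonality.
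\end{proof}

We use this lemma only for Gaussians with negligible mass outside $\cS_0$. For these, $\|f-F\|_{L^2}$ is negligible by Cauchy--Schwarz, so the errors stay negligible with $f$ in place of $F$. An integral against $\nu$ becomes a probe by drawing $a$ from $|\nu|/\|\nu\|$ and using the sign of $\nu$ as the weight.

\subsubsection{The three kinds of step}\label{sec:steps}

We drop the index $i$ and write $v=x-c$.

\paragraph{Domain step.}
Let $G(x)=\ell^{-1}\min_{x'\in\cA_0}\|x-x'\|_M$. Compute $\bar G,g,H,\tau$ for the Gaussian $\cN(c,2\ell^2M^{-1})$, which needs no queries. Set
\[
 y(x)=\frac{\ip gv}{\bar G+\tau},\qquad K=\frac{2\ell^2H}{\bar G+\tau}.
\]

\begin{lemma}\label{lem:domain}
A domain step satisfies \ref{P1} and \ref{P2}.
\end{lemma}

\begin{proof}
Write the Gaussian point as $Y+\ell M^{-1/2}\xi$. If $Y\notin\cA_0$, then $e=\ell M^{-1/2}\nabla G(Y)$ is a unit vector, and $G(Y+\ell M^{-1/2}\xi)\ge\max\{0,\ip e\xi\}$ by convexity. Thus $\bar G\ge1/(10\sqrt{2\pi})$, and the last term of~\eqref{eq:curv} is at most $\bar G$.

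We have $\kappa=\tau/(\bar G+\tau)\le1$, and $G=0$ on $\cX^+$. For $x\in\cX^+$, \eqref{eq:slope} gives $y(x)\le2\kappa-1$, and \eqref{eq:curv} gives $\|v\|_K^2\le\sqrt2\,\ell^2\|v\|_M(2-y(x))$.
\end{proof}

\paragraph{Safety step.}
Let $Y$ be the first tested point in $\cA_0\setminus\cS_0$. Let $\varphi(x)=\inf\{t>0:x/t\in\cS_0\}$ be the gauge of $\cS_0$, which is convex and $1$-Lipschitz. Put $\sigma=e^{-\ell}$ and $\varrho=e^{-2\ell}$. On the state $\psi_0(z)$, compute $\varphi(Y+\varrho z)$ within $e^{-4\ell}$ by binary search on $[0,e^\ell]$. Apply the phase $e^{i\varphi(Y+\varrho z)/(2\sigma\varrho)}$ and uncompute. Let $\hat b$ be the Fourier read-out, and set
\[
 y(x)=\frac{\ip{\hat b}v}{\Lambda\|\hat b\|_{M^{-1}}},\qquad K=\frac{\hat b\hat b^\top}{\|\hat b\|_{M^{-1}}^2}.
\]

\begin{lemma}\label{lem:safety}
A safety step uses $O(\ell)$ membership queries and satisfies \ref{P1} and \ref{P2}.
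\end{lemma}

\begin{proof}
\emph{The estimate.} Almost surely $b=\nabla\varphi(Y)$ exists. Consider first an unconditioned copy of $Y$, and the nonnegative defect $E=\varphi(Y+\varrho z)-\varphi(Y)-\varrho\ip bz$. With $s=\|M\|^{-1/2}$, write $Y=Y'+s\xi$ for a standard Gaussian $\xi$ independent of $Y'$. Then $Y+\varrho z$ has the law of $Y'+\sqrt{s^2+\varrho^2}\,\xi$, so
\[
 \EE E\le\bigl(\sqrt{s^2+\varrho^2}-s\bigr)\sqrt d\le\varrho^2\sqrt d/(2s).
\]
Since $|e^{it}-1|^2\le2|t|$, dropping $E$ from the phase changes the state by at most $\varrho\sqrt d/(2s\sigma)$ in expected squared norm. This is negligible, and so are the errors of the binary search. Choosing one of $\ell$ copies loses at most a factor $\ell$. Hence $\|\hat b-b\|$ is negligible. Also $\|b\|\ge\varphi(Y)/\|Y\|\ge1/R$.

\emph{The offset.} We claim that $\ip b{Y-c}\le\ell(\omega+\ell)\|b\|_{M^{-1}}$. With $\sqrt d$ in place of $\omega$, this follows from the tail bound $\|Y-c\|_M\le\ell(\sqrt d+\ell)$. If $m$ is finite, $\varphi$ is the maximum of the gauge of $\cA_0$ and at most $m$ linear functions $\ip{b_j}\cdot$. Since $Y\in\cA_0\setminus\cS_0$, a linear function attains this maximum at $Y$, so $b$ is one of the $b_j$. A union bound over these fixed vectors and the $\ell$ copies gives the claim with $\sqrt{2\ln m}$.

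\emph{The properties.} For $x\in\cS_0$ we have $\ip bx\le1<\ip bY$, so $\ip bv\le\frac12\Lambda\|b\|_{M^{-1}}$. As $\hat b-b$ is negligible, $y(x)\le1$. Since $\kappa=1$, this proves \ref{P2}. By Cauchy--Schwarz, $\|v\|_K^2\le\Lambda\|v\|_M|y(x)|$, and $|y(x)|\le3-y(x)$. This proves \ref{P1}.
\end{proof}

\paragraph{Reward step.}
Let $\bar F,g,H,\tau$ refer to $F$ and the Gaussian $\cN(c,M^{-1})$, and put
\[
 \Delta^\circ=\bar F+\tau-F(u)+2\gamma,\qquad\mathcal E=\bar F+\tau-F^\star.
\]
Then $\mathcal E\ge\tau\ge0$ and $\mathcal E+\gamma\le\Delta^\circ\le\mathcal E+2\gamma$. We call the step \emph{successful} if $\mathcal E\le\gamma/4$. The step has two parts.
\begin{enumerate}[label=(\arabic*)]
\item For $\alpha=1,\frac12,\frac14,\dots$, estimate $\Delta^\circ$ within $\alpha$, until the estimate is at least $21\alpha$. The \emph{score} $\Delta$ is the last estimate plus $\alpha$. The estimates come from Lemma~\ref{lem:probe}(a), applied at the point $u$ and to
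\[
 \EE\bigl[(\|\xi\|^2-d+1)\,\one\{\|\xi\|^2\le d\ell\}\,f(c+M^{-1/2}\xi)\bigr].
\]
The weight here is bounded by $d\ell$. By~\eqref{eq:tau}, the expectation is $\bar F+\tau$ up to a negligible error.
\item Apply Lemma~\ref{lem:probe}(b) to the first probe of Lemma~\ref{lem:hermite}, with $A=M^{-1/2}$, $W=\|\nu\|/\Delta$ and $\sigma=1/(80\ell D)$. If $\hat g$ is the output, set $y(x)=\ip{\hat g}{M^{1/2}v}$.
\end{enumerate}
We define $K=H/\Delta$. The learner does not know this matrix.

\begin{lemma}\label{lem:reward}
In a reward step the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $c\in\cS_0$, and $\cN(c,M^{-1})$ has negligible mass outside $\cS_0$.
\item $\Delta^\circ\le\Delta\le1.1\Delta^\circ$ and $\kappa\le1$.
\item The step has regret $\tO(D)$ and makes $\tO(D/\gamma)$ queries.
\item If the step is not successful and $\|x-c\|_M\le2D$ on $\cX^+$, it satisfies \ref{P1} and \ref{P2}.
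\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\Pr[Y\in\cA_0\setminus\cS_0]>1/10$, all $\ell$ copies miss that set with negligible probability. So the convex set $C=\{z:c+\ell M^{-1/2}z\in\cS_0\}$ has standard Gaussian measure at least $4/5$. It contains $\BB(0,\frac12)$, since otherwise it would lie in a halfspace of measure below $0.7$. Thus $c\in\cS_0$ and $\ell C\supseteq C+\BB(0,\frac{\ell-1}2)$. By Gaussian concentration, the complement of $\ell C$ has measure at most $e^{-(\ell-1)^2/8}$.

(b) When part (1) stops, $\Delta^\circ\ge20\alpha$ and $\Delta^\circ\le\Delta\le\Delta^\circ+2\alpha$. Also $\kappa=\tau/\Delta\le1$.

(c) By (a) and Lemma~\ref{lem:probe}, a query to the Gaussian has loss at most $3(\bar F-F^\star+1/T)$ plus a negligible term. A query at $u$ has loss at most $2\gamma$. Both losses are at most $\min\{1,4\Delta^\circ\}$. Part (1) has stopped once $\alpha\le\Delta^\circ/22$, so it makes $O(d\ell^2(1+1/\Delta^\circ))$ queries. Part (2) makes $O(\ell^2D/\Delta+\ell)$ queries. Now use $\Delta\ge\Delta^\circ\ge\gamma$.

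(d) Up to negligible total variation, $\hat g=M^{-1/2}g/\Delta+\sigma\xi$. For the $d+2$ points of $\cX^+$, a Gaussian tail bound gives
\[
 \bigl|y(x)-\ip gv/\Delta\bigr|\le\sigma\ell\|v\|_M\le\tfrac1{40}.
\]
On $\cX^+$ we have $F(x)-\bar F\le\gamma$, and $\gamma+\tau\le\Delta$. So~\eqref{eq:slope} gives $y(x)\le1+\frac1{40}$. The last term of~\eqref{eq:curv} is at most $\Delta/2$, so~\eqref{eq:curv} gives $\|v\|_K^2\le\ell\|v\|_M(3-y(x))$. This proves \ref{P1}.

Since $\mathcal E>\gamma/4$, we have $\Delta\le1.1(\mathcal E+2\gamma)\le10\mathcal E$. For $x\in\cX$, \eqref{eq:slope} gives
\[
 \ip gv\le\gamma/8-\mathcal E+2\tau\le2\tau-\mathcal E/2\le2\tau-\Delta/20 .
\]
Dividing by $\Delta$ and adding $\frac1{40}$ proves \ref{P2}.
\end{proof}

\subsubsection{Updating the metric}\label{sec:metric}

After a tilted domain step or safety step, we add $K_i$ to $M$.

For tilted reward steps, number them consecutively within the phase. A \emph{block} consists of those numbered $jk+1,\dots,(j+1)k$, where $k$ is a power of two and $j\ge0$. After each tilted reward step we process all blocks that end with it, smallest first.

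To process a block $J$ of size $k$, let $M$ be the current metric and put
\[
 K_J=\sum_{i\in J}K_i,\qquad S=M^{-1/2}K_JM^{-1/2},\qquad Z_J=\sum_{i\in J}\Delta_i^{-1},\qquad\sigma_J^2=\frac k{2N\ell}.
\]
The metric only grows, so $A=M^{-1/2}$ satisfies $A^2\preceq M_i^{-1}$ for all $i\in J$. Consider the probe whose seed picks $i\in J$ with probability $1/(\Delta_iZ_J)$ and then runs the second probe of Lemma~\ref{lem:hermite} for $\cN(c_i,M_i^{-1})$. With $W=\|\nu\|^2Z_J$, its response satisfies $Wh=\ip{Sw}z$ up to negligible error. Lemma~\ref{lem:probe}(b) therefore samples $\cN(0,\Gamma)$ with $\Gamma=S^2+\sigma_J^2I$, up to negligible total variation. Draw $k\ell^2$ samples, form their empirical second-moment matrix $\widehat\Gamma$, and set
\[
 M\leftarrow M^{1/2}(I+\widehat\Gamma)M^{1/2}.
\]

Let $I_n$ be the set of tilted steps among the first $n$, and let $M_{n+1}$ be the metric after step $n$.

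\begin{lemma}[The metric tracks the curvature]\label{lem:metric}
For every step $n$ and every $v\in\cX-u$,
\begin{align}
 M_1+\sum_{i\in I_n}K_i&\preceq\ell M_{n+1},\label{eq:Mlow}\\
 \|v\|_{M_{n+1}}^2&\le e\Bigl(\|v\|_{M_1}^2+4\ell\sum_{i\in I_n}\|v\|_{K_i}^2\Bigr).\label{eq:Mup}
\end{align}
The blocks of a phase have total regret $\tO(N^2)$ and use $\tO(N^2/\gamma)$ queries.
\end{lemma}

\begin{proof}
\emph{Lower bound.} We show by induction that $K_J\preceq M$ after $J$ is processed. Just before, $\tr S\le\sum_{i\in J}\kappa_i\le k$. Also $\|S\|\le2$: this follows from the trace if $k=1$, and from the two halves of $J$ otherwise. Hence $\|\Gamma\|\le5$ and $\tr\Gamma\le3k$. Lemma~\ref{lem:cov} with $t=\ell$ gives $\|\widehat\Gamma-\Gamma\|=O(\ell^{-1/2})\le\frac12$. Therefore $I+\widehat\Gamma\succeq\frac12I+S^2\succeq S$, as claimed.

The tilted reward steps so far split into at most $1+\log_2N\le\ell-1$ processed blocks. The other $K_i$ were added to $M_1$ exactly. This proves~\eqref{eq:Mlow}.

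\emph{Upper bound.} For the $d+1$ vectors $v'=M^{1/2}v$, a $\chi^2$ tail bound gives $\|v'\|_{\widehat\Gamma}^2\le2\|v'\|_\Gamma^2$. Since $S^2\preceq2S$, processing $J$ raises $\|v\|_M^2$ to at most $(1+2\sigma_J^2)\|v\|_M^2+4\|v\|_{K_J}^2$. Each step lies in at most $\ell$ processed blocks, so $\sum_J2\sigma_J^2\le1$. Iterating gives~\eqref{eq:Mup}.

\emph{Cost.} One sample takes $O(\ell^2Z_J/\sigma_J+\ell)$ queries. As in Lemma~\ref{lem:reward}(c), each has loss at most $\sum_{i\in J}4\Delta_i/(\Delta_iZ_J)=4k/Z_J$, and also at most $1$. So a sample has regret $\tO(k/\sigma_J)=\tO(N)$. Since $Z_J\le k/\gamma$, it uses $\tO(N/\gamma)$ queries. A phase draws at most $N\ell^3$ samples.
\end{proof}

\subsubsection{Progress of a phase}

\begin{proposition}\label{prop:phase}
On the good event, the phase returns $u'\in\cS_0$ with $F(u')\le F^\star+\gamma/2$.
\end{proposition}

\begin{proof}
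Suppose some reward step is successful. It has $\Delta^\circ\le2.25\gamma$. By Lemma~\ref{lem:reward}(b), the value of $\Delta^\circ$ at the selected step is larger by at most $0.225\gamma$. The difference $\Delta^\circ-\mathcal E$ is the same for all steps, so the selected step has $\mathcal E\le0.475\gamma$. Its center lies in $\cS_0$ and satisfies $F(c)\le\bar F\le F^\star+\mathcal E$, as required.

Now assume that no reward step is successful. We derive a contradiction. First we prove by induction on $n\le N$ that the loop is not left at step $n$, and that
\begin{equation}\label{eq:invariant}
 \|x-u\|_{M_{n+1}}\le D\qquad\text{for all }x\in\cX .
\end{equation}
For $n=0$ the norm is at most $2$. Assume the claim for all smaller $n$. Then $\|x-c_i\|_{M_i}\le2D$ on $\cX^+$ for $i\le n$. By Lemmas~\ref{lem:domain}--\ref{lem:reward}, steps $1,\dots,n$ satisfy \ref{P1} and \ref{P2}.

\emph{The density.} By \ref{P1} and the induction hypothesis, no cut or conditioning before $\tilde p_n$ removes a point of $\conv\cX^+$. Each $y_i$ has mean zero under $p_i$. By Lemma~\ref{lem:logconcave}, a cut multiplies the surviving density by at least $4/3$, and a tilt multiplies it by at least $e^{-\eta y_i-\eta/80}$. Conditioning only increases it. So $\tilde p_n\ge p_1e^{\Psi_n}$ on $\conv\cX^+$, where
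\[
 \Psi_n(x)=(n-|I_n|)\ln\tfrac43-\eta\sum_{i\in I_n}\bigl(y_i(x)+\tfrac1{80}\bigr).
\]
Let $\bar x$ be the centroid of $\cX$, and let $x\in\conv\cX^+$. The simplex $\frac12(x+\conv\cX)$ lies in $\conv\cX^+$. It has centroid $\frac12(x+\bar x)$ and volume $(\gamma/16)^d/d!$, and $p_1\ge(2R)^{-d}$ on it. The function $\Psi_n$ is affine and $\tilde p_n$ has total mass one, so Jensen's inequality gives
\begin{equation}\label{eq:budget}
 \tfrac12\Psi_n(x)+\tfrac12\Psi_n(\bar x)\le d\ln(32dR/\gamma)\le d\ell .
\end{equation}
By \ref{P1}, $\Psi_n(\bar x)\ge-4\eta n$. Substituting in~\eqref{eq:budget} yields
\begin{equation}\label{eq:sumy}
 \sum_{i\in I_n}\bigl(3-y_i(x)\bigr)\le8n+2d\ell/\eta\le9N\qquad\text{for all }x\in\cX^+ .
\end{equation}

\emph{The metric.} For $x\in\cX$, property \ref{P1} at $x$ and at $u$ gives
\[
 \|x-u\|_{K_i}^2\le2\|x-c_i\|_{K_i}^2+2\|u-c_i\|_{K_i}^2
 \le4\Lambda D\,(3-y_i(x))+2\Lambda D\,(3-y_i(u)).
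\]
By~\eqref{eq:sumy}, the sum over $I_n$ is at most $54\Lambda DN$. Then~\eqref{eq:Mup} gives
\[
 \|x-u\|_{M_{n+1}}^2\le e\,(4+216\,\ell\Lambda DN)\le600\,\ell\Lambda DN=D^2,
\]
which is~\eqref{eq:invariant}. In particular $\conv\cX$ survives the conditioning, so the mass is positive. Each $\frac\gamma8e_j$ is a difference of two points of $\cX$, so $\|e_j\|_{M_{n+1}}\le16D/\gamma$ and the trace test is passed. This completes the induction.

\emph{The number of steps.} Let $\bar M_i=(M_1+\sum_{j\in I_{i-1}}K_j)/\ell$. By~\eqref{eq:Mlow}, $\bar M_i\preceq M_i$. For $i\in I_N$,
\[
 \frac{\det\bar M_{i+1}}{\det\bar M_i}\ge1+\frac{\tr(\bar M_i^{-1}K_i)}\ell\ge1+\frac{\kappa_i}\ell\ge e^{\kappa_i/(2\ell)} .
\]
Since $\|M_{N+1}\|$ is polynomial, $\ln(\det\bar M_{N+1}/\det\bar M_1)\le d\ell$. Hence $\sum_{i\in I_N}\kappa_i\le2d\ell^2$. By \ref{P2},
\[
 \Psi_N(\bar x)\ge\frac{\eta N}{80}-2\eta\sum_{i\in I_N}\kappa_i\ge5\eta d\ell^2-4\eta d\ell^2>d\ell,
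\]
because $\ell>1/\eta$. This contradicts~\eqref{eq:budget} at $x=\bar x$.
\end{proof}

\subsubsection{Main regret theorem}\label{sec:real}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The ideal run.} The anchor condition holds for $\gamma=1$, and Proposition~\ref{prop:phase} preserves it. There are at most $\ell$ phases. By Lemmas~\ref{lem:reward} and~\ref{lem:metric}, each has regret $\tO(ND+N^2)=\tO((1+\omega)d^2)$. The last anchor has gap at most $2/T$, so playing it for up to $T$ rounds adds at most $2$. On every sample path, the number of membership queries is at most a known $Q=O(\ell^2N)=\tO(d)$.

\emph{Membership queries.} Let $B=\lceil20\ell Q/\varepsilon\rceil$. To simulate a membership query, run the gadget of Lemma~\ref{lem:zeno} on a fresh qubit and add that qubit to the target. If $x\notin\cA\setminus\cS$, rotate an \emph{abort} qubit so that amplitude $q^2$ stays on $\ket0$. Run the gadget again to clear the fresh qubit, and measure the abort qubit.

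With no explosion and no abort, this applies exactly $q^2$ times the membership unitary. The other outcomes have total probability $1-q^4\le\pi^2/B$.

Each test and each safety step starts from classical data, so we restart it after an abort. After $\ell$ aborted attempts we give up and play $0$ until the horizon. An attempt aborts with probability at most $Q\pi^2/B\le\frac12$, so giving up has negligible probability. A completed attempt has exactly the ideal output law. In all, at most $\ell Q$ queries are simulated. They explode with probability at most $\ell Q\pi^2/B\le\varepsilon/2$. They use at most $8B\ell Q=\tO(d^2/\varepsilon)$ oracle calls, each of loss at most one.

\emph{Reward queries.} Condition on a past in which all claims of the good event have held. By Lemmas~\ref{lem:probe} and~\ref{lem:reward}(a), each ideal reward query has negligible unsafe mass. Each probe circuit starts from a fresh state and makes polynomially many queries. By the triangle inequality, the real surviving state stays within negligible distance of the ideal state throughout the circuit. So the circuit explodes with negligible probability, and its losses and output law change negligibly.

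Up to its termination, the real run can therefore be coupled with an ideal run on the good event, except with probability at most $\min\{\varepsilon/2,\delta\}$. Stopping at the horizon only lowers the regret and the explosion probability. Adding the bounds proves the theorem.
\end{proof}

\begin{corollary}[No unknown constraints]\label{cor:free}
Suppose $\cS=\cA$ is known. With probability at least $1-\delta$, QCAT has query-weighted regret $\tO(d^2)$, and the gaps of its anchors, summed over all $T$ rounds, are $\tO(d^2)$. For $\gamma_0\in(0,1)$, a $\gamma_0$-optimal action can be found with probability at least $1-\delta$ using $(d^2/\gamma_0)\operatorname{polylog}(2dR/(r\gamma_0\delta))$ queries.
\end{corollary}

\begin{proof}
Take $m=1$ and $\varepsilon=1$. Membership needs no queries and nothing explodes, so the real run is the ideal run. A phase of accuracy $\gamma$ makes $\tO(d^2/\gamma)$ queries while its anchor has gap at most $2\gamma$. This gives both regret bounds. For the last claim, set $T=\lceil2/\gamma_0\rceil$, run all phases to completion, and output the last anchor.
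\end{proof}

\section{Lower bound for the bomb model}\label{app:lower}

\begin{theorem}[Cost of safety]\label{thm:lower}
For every $d\ge4$ there is a family of instances satisfying Assumption~\ref{ass:main}, with $\cA\subseteq\BB(0,1)$, the known mean reward $\mu(a)=a_1$, $m\le2d$ and $R/r=O(d^{5/2})$, such that the following holds. Let $T\ge1$ and $0<\varepsilon\le1/4$. If a learner explodes with probability at most $\varepsilon$ on every instance, then on some instance
\[
 \Pr\bigl[\Rw(T)\ge c_1\min\{T,d^2/\varepsilon\}\bigr]\ge2/3,
\]
where $c_1>0$ is an absolute constant.
\end{theorem}

\begin{proof}
\emph{Instances.} Let $n\in\{d-1,d\}$ be even, and let $\beta=10^{-5}d^{-5/2}$. For $U\in\mathrm O(n)$, define
\begin{gather*}
 \cA=[0,\tfrac12]\times\bigl[-\tfrac1{2\sqrt d},\tfrac1{2\sqrt d}\bigr]^{d-1},\qquad
 x(a)=\bigl(\tfrac{a_1}{100d},a_2,\dots,a_n\bigr),\\
 \cS_U=\{a\in\cA:\|(I+U)\,x(a)\|_\infty\le\beta\}.
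\end{gather*}
There are $2n$ constraints. Assumption~\ref{ass:main} holds with $r=\beta/4$, $\asafe=re_1$ and $R=1$. All instances use the same reward unitaries. Call an action \emph{good} if it is safe and $a_1\ge1/4$. Draw $U$ from the Haar measure.

Condition on $\det U=-1$, so that $-1$ is an eigenvalue. By conjugation invariance, a uniformly random unit vector $v$ in its eigenspace is uniform on the sphere. The density of $v_1$ is at most $\sqrt{n/(2\pi)}$, so $|v_1|\ge1/(100\sqrt d)$ with probability at least $0.99$. In that case $v/(200dv_1)$ equals $x(a)$ for some $a\in\cS_U$ with $a_1=\frac12$. Hence
\begin{equation}\label{eq:minus}
 \Pr[\mu^\star=\tfrac12\mid\det U=-1]\ge0.99 .
\end{equation}

Condition on $\det U=1$. The eigenangles in $[0,\pi]$ have intensity $\frac1\pi(1+2\sum_{j=1}^{n/2-1}\cos^2j\theta)\le n/\pi$~\cite[Chapter~3]{Mec19}. Since $|1+e^{i\theta}|\ge\frac2\pi(\pi-\theta)$, the least singular value of $I+U$ is at most $s$ with probability at most $ns/2$. A good action has $\|x(a)\|\ge1/(400d)$ and $\|(I+U)x(a)\|\le\sqrt d\,\beta$. Taking $s=400d^{3/2}\beta$ gives
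\begin{equation}\label{eq:plus}
 \Pr[\text{a good action exists}\mid\det U=1]\le0.002 .
\end{equation}

\emph{The rank operator.} Let $V_k\subseteq L^2(\mathrm O(n))$ be the closed span of the functions that depend only on the restriction of $U$ to some fixed subspace of dimension at most $k$. Then $V_0$ consists of the constants, and $V_n$ is the whole space. Let $P_k$ project onto $V_k\ominus V_{k-1}$, with $V_{-1}=\{0\}$, and let $\mathsf N=\sum_kkP_k$. We use two facts.
\begin{enumerate}[label=(\roman*)]
\item For fixed $x$, multiplication by a bounded function of $Ux$ maps $V_k$ into $V_{k+1}$. This is immediate from the definition.
\item If $\phi\in V_j$, $\phi'\in V_k$ and $j+k<n$, then $\EE[\bar\phi\,\phi'\det U]=0$. It suffices to check generators. For these, some reflection $J$ fixes both subspaces pointwise. The map $U\mapsto UJ$ preserves the Haar measure, $\phi$ and $\phi'$, and negates the determinant.
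\end{enumerate}

\emph{Progress per query.} Purify the learner's randomness and measurements. Let $\psi_t$ be its unnormalized surviving state before query $t$, viewed as a vector-valued function of $U$. Then $\mathsf N\psi_1=0$. The learner's operations and the reward unitaries do not depend on $U$, so they commute with $\mathsf N$.

Let $\Pi$ be the projector onto unsafe actions. It commutes with the reward unitaries. By (i) and self-adjointness, $P_j\Pi P_k=0$ for $|j-k|>1$. So $[\mathsf N,\Pi]=\Pi_+-\Pi_+^\dagger$, where $\Pi_+=\sum_kP_{k+1}\Pi P_k$ has norm at most one.

Write $\phi=(I-\Pi)\psi_t$ and $\chi=\Pi\psi_t$. Then $\varepsilon_t=\|\chi\|^2$ is the probability of exploding at query $t$, averaged over $U$, and $\sum_t\varepsilon_t\le\varepsilon$. Since $\mathsf N\succeq0$ and $\ip\phi{\mathsf N\chi}=\ip\phi{[\mathsf N,\Pi]\chi}$,
\[
 \ip{\psi_{t+1}}{\mathsf N\psi_{t+1}}=\ip\phi{\mathsf N\phi}
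 \le\ip{\psi_t}{\mathsf N\psi_t}+2|\ip\phi{\mathsf N\chi}|
 \le\ip{\psi_t}{\mathsf N\psi_t}+4\sqrt{\varepsilon_t}.
\]
By Cauchy--Schwarz, $\ip{\psi_t}{\mathsf N\psi_t}\le4\sqrt{(t-1)\varepsilon}$. Hence $\psi_t'=\sum_{k\ge n/2}P_k\psi_t$ satisfies
\begin{equation}\label{eq:high}
 \|\psi_t'\|^2\le8\sqrt{(t-1)\varepsilon}/n .
\end{equation}

\emph{Good actions are rare.} Let $\Pi_{\rm g}$ be the projector onto good actions. Let $g_t$ be the mass that $\pi_t$ puts on good actions, with $g_t=0$ after an explosion, and let $g_t^\pm=\EE[g_t\mid\det U=\pm1]$. Then
\[
 \ip{\psi_t}{\det(U)\,\Pi_{\rm g}\psi_t}=\tfrac12(g_t^+-g_t^-).
\]
The vector $\psi_t-\psi_t'$ lies in $V_{n/2-1}$, and by (i) its image under $\Pi_{\rm g}$ lies in $V_{n/2}$. By (ii), the inner product above vanishes if $\psi_t$ is replaced by $\psi_t-\psi_t'$. Its absolute value is therefore at most $2\|\psi_t'\|$. Together with~\eqref{eq:plus}, this gives $g_t^-\le0.002+4\|\psi_t'\|$.

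Let $t_0=\min\{T,1+\lfloor c_0n^2/\varepsilon\rfloor\}$. By~\eqref{eq:high}, if the absolute constant $c_0$ is small enough, then $g_t^-\le0.01$ for all $t\le t_0$.

\emph{Regret.} Condition on $\det U=-1$. By Markov's inequality, $\sum_{t\le t_0}g_t\le t_0/2$ with probability at least $0.98$. There is no explosion with probability at least $0.75$. By~\eqref{eq:minus}, both events hold and $\mu^\star=\frac12$ with probability at least $0.72$. In that case every action that is not good has loss at least $1/4$, so
\[
 \Rw(T)\ge\tfrac14\sum_{t\le t_0}(1-g_t)\ge t_0/8 .
\]
Some fixed $U$ attains at least this probability, which proves the theorem.
\end{proof}

\end{document}
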